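# An Exponential Advantage of Channel Attention: Untrained Deep Networks Learn Hierarchical Covariance Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression with deep networks that alternate random gated layers and channel attention, where attention multiplies the features by their covariance on an unlabeled sample. The covariates are the leaves of an unknown latent tree, observed after an unknown rotation of $\mathbb R^d$. Each latent variable controls the correlations within pairs of its children, while a parent and the two members of a pair are pairwise independent. The response is a noisy linear function of the root. When the latent dimension is fixed and the signal strength at every node exceeds a constant, we show that a network of polynomial size recovers the root up to a mean squared error inversely proportional to the root's signal strength. It uses polynomially many unlabeled points and a number of labels independent of $d$. No hidden weight is trained, and the tree may have depth $\Theta(\log d)$. For the noisy parity model, the condition on the signal is optimal up to a constant factor. On trees of bounded degree, two-layer networks need weight norm $\exp(d^{\Omega(1)})$ if the rules are noisy. Under a random rotation, fixed kernels and two standard models of gradient training without attention obey lower bounds of the same order.

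## 1. Introduction

Channel attention [1] mixes the channels of a network according to their covariance. Yang [2] analyzed a two-layer network in which this covariance is computed once, on an unlabeled sample. Attention then replaces the integral operator $T_K$ of the network's kernel by $T_K^3$, and early-stopped gradient descent (GD) attains a sharp rate on the corresponding interpolation space. Yang and Li [3] treat higher powers.

These results leave open how much attention can gain. Powers of $T_K$ have the same eigenfunctions as $T_K$, and networks without attention attain the same exponent under polynomial eigenvalue decay [4]. Can channel attention make a problem tractable that is intractable without it?

We show that it can, if attention is interleaved with nonlinearities. Attention selects the features of large variance. The next nonlinearity forms products of these features, and so changes the eigenfunctions.

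**Summary of Contributions.** We consider hierarchical covariance models (Section 2.2) with $L$ levels and $k$-dimensional latent variables.

1. If the signal strength at every node is at least $Ck^2$, a fully connected random network with channel attention learns the model in polynomial time. Only the output layer is trained, by one GD step. The risk bound has an approximation term inversely proportional to the root's signal strength (Theorem 1).
2. For every model in the class, the response is uncorrelated with all polynomials of degree below $2^L$. Two-layer networks (for noisy rules), fixed kernels and two models of gradient training (for a random rotation) need resources $\exp(\Omega(2^L))$ (Theorem 2).
3. In the noisy parity model, no estimator succeeds at large depth if the signal strength is below $1/2$ (Theorem 3).

**Differences from [2].** We keep the linear attention operation of [2] and its unlabeled sample. We add depth, gated units, centering and skip connections, and we let $d$ grow. The main difficulty is stability. A direct perturbation bound loses a power of the dimension at each level, which gives quasi-polynomial width and sample size. We show that each level loses only a power of its branching factor.

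Section 2 gives the setting and Section 3 the results. Appendix A describes training, Appendix B outlines the argument, and Appendix C collects tools. Appendix D discusses earlier work, and Appendix E contains the proofs.

**Notations.** We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Tensors are identified with vectors when convenient. An isometry is a matrix with orthonormal columns. The constants in $C$, $O(\cdot)$ and $\lesssim$ are absolute.

## 2. Problem Setup

We observe i.i.d. labeled data $S=\{(x_i,y_i)\}_{i=1}^n$, with covariates drawn from a law $P$ on $\mathbb S^{d-1}$. We also observe an independent sample $Q$ of $N$ i.i.d. points from $P$. The average over $Q$ is denoted by $\hat{\mathbb E}$.

### 2.1. Deep Network with Channel Attention

A *gate* is a function $\pi:\mathbb R^2\to\mathbb R$ satisfying
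$$|\pi(s,t)-st|\le(1+|s|+|t|)^3/N.\tag{1}$$
Examples are the product itself, SwiGLU and GEGLU units at small scale, and a fixed layer of ReLUs (Appendix A).

Let $m$ be the width, $J=\lceil3\log_2m\rceil$, and $\kappa=C_0k^2$ for an absolute constant $C_0\ge2$. Starting from $\hat h_0(x)=\sqrt d\,x$, block $l=0,\dots,L-1$ computes
$$\phi=\frac1{\sqrt m}\big(\pi(w_i^\top\hat h_l,\;v_i^\top\hat h_l)\big)_{i\le m},\qquad \psi=\frac{(2/3)^J}{10\sqrt{2\kappa}}\,(\phi-\hat{\mathbb E}\phi),\tag{2}$$
with fresh independent standard Gaussian vectors $w_i,v_i$. It then applies $3J$ attention layers. Each layer forms the attention matrix $A=\hat{\mathbb E}[\psi\psi^\top]$ of its own input and performs one of the updates
$$\psi\leftarrow A\psi\quad\text{(plain)},\qquad\psi\leftarrow\tfrac32\psi-\tfrac12A\psi\quad\text{(residual)}.\tag{3}$$
The plain layer is the one in [2]. A block uses $J$ residual layers, followed by $J$ repetitions of a residual layer and a plain layer. Its output is $\hat h_{l+1}$.

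The network is $f(x)=\langle a,\bar h(x)\rangle$, where $\bar h$ is the projection of $\hat h_L$ onto the ball of radius $2N^{1/100}$. Apart from $d$, it uses only the parameters $k$ and $L$ of the data model.

### 2.2. Hierarchical Covariance Models and the Target Function

Consider a tree with leaves at level $0$ and root $o$ at level $L\ge1$. Each node at level $l\ge1$ has $2r_l$ children, grouped into $r_l$ pairs. The partner of a node $a$ is denoted by $a'$.

Every node carries a random vector $z_u\in\mathbb R^k$ with $|z_u|^2=k$, $\mathbb Ez_u=0$ and $\mathbb Ez_uz_u^\top=I$. The vectors are generated downwards. Given the higher levels, the pairs on a level are independent, and the law of each pair depends only on its parent. This rule may differ from pair to pair. We assume the following for every node $u$ at level $l\ge1$.

- **(A1)** For each pair $(a,a')$ of children of $u$, the vectors $z_u,z_a,z_{a'}$ are pairwise independent.
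- **(A2)** $\mathbb E[z_a\otimes z_{a'}\mid z_u]=B_{aa'}z_u$ for matrices satisfying $\sum B_{aa'}^\top B_{aa'}\succeq\gamma_lI$, where the sum runs over the pairs below $u$.

We call $\gamma_l>0$ the *signal strength*. By (A1), $z_a\otimes z_{a'}$ has identity covariance. Hence $\|B_{aa'}\|_{\rm op}\le1$ and $\gamma_l\le r_l$.

Let $d=k\prod_l2r_l$, and let $U$ be an orthogonal matrix. The observations are
$$x=d^{-1/2}\,U\,(z_c)_{c\text{ leaf}},\qquad y=\bar y+\epsilon,\qquad\bar y=\langle\beta,z_o\rangle,\quad|\beta|=1.$$
The noise $\epsilon$ is independent and centered, with variance at most $\sigma_0^2$. The tree, the rules, $U$ and $\beta$ are unknown.

**Examples.**

- *Noisy grammars.* Encode $k+1$ equally likely symbols as the vertices of a regular simplex, and assign an arbitrary Latin square to each pair. With probability $\theta$, the pair is a uniform cell among those containing the parent's symbol. Otherwise it is a uniform cell of the whole square. Then $\gamma_l=r_l\theta^2$, and every centered function of the root symbol is linear in $z_o$.
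- *Noisy parity.* This is the case $k=1$, where $z_az_{a'}=z_u$ with probability $(1+\theta)/2$.
- *Coupled phases.* Take $z=\sqrt2(\cos\varphi,\sin\varphi)$ with uniform phases, and $\varphi_{a'}=\varphi_a+\varphi_u+\chi$ with $\varphi_a,\varphi_u,\chi$ independent. Then $\gamma_l=r_l|\mathbb Ee^{i\chi}|^2$.

**The Regression Task.** The target is $f^*(x)=\mathbb E[y\mid x]$. We bound
$$\mathcal R(f)=\mathbb E(f(x)-\bar y)^2=\mathbb E_P(f-f^*)^2+\mathcal R(f^*).$$
The zero predictor has $\mathcal R=1$.

## 3. Main Results

**Theorem 1.** *There are absolute constants $C_0,C_1,C_2$ with the following property. Suppose (A1) and (A2) hold with $\gamma_l\ge C_1k^2$ for all $l$, and let $m\ge N\ge d^{C_2}$. Let $\hat f$ be the network of Section 2.1 trained by Algorithm 1. With probability at least $1-N^{-1/100}$ over $Q$ and the random weights,*
$$\mathbb E_S\,\mathbb E_P(\hat f-f^*)^2\le\mathbb E_S\,\mathcal R(\hat f)\le\frac{12}{\gamma_L}+\frac{48k(k+\sigma_0^2)}n+\frac{27}{N^{1/3}}.\tag{4}$$

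The exponent $C_2$ does not depend on the depth. The approximation term involves only the top level, so errors do not accumulate along the tree.

The lower bounds below apply to each model in the class. Put $\alpha=\sqrt3\exp(-2^L/64)$.

**Theorem 2.** *Fix a tree and rules satisfying (A1) and (A2).*

*(a) Every polynomial $f$ of degree below $2^L$ has $\mathcal R(f)\ge1$.*

*(b) Suppose that for every pair and every value of its parent, the conditional maximal correlation of $z_a$ and $z_{a'}$ is at most $\theta<1$. Then every $f(x)=\sum_ia_i\sigma_i(w_i^\top x)$ with 1-Lipschitz functions $\sigma_i$ satisfies*
$$\mathcal R(f)\ge1-4\,\theta^{2^L-1}\sum_i|a_i||w_i|.$$

*In (c) and (d), $U$ is Haar distributed.*

*(c) Let $K$ be a kernel chosen independently of $U$, with $K(x,x)\le1$. With probability at least $1-\alpha$, every $f\in\mathcal H_K$ has $\mathcal R(f)\ge1-2\sqrt\alpha\,\|f\|_{\mathcal H_K}$.*

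*(d) Let $f_\vartheta$ be a differentiable model of any architecture, with $|\nabla_\vartheta f_\vartheta(x)|\le B$. Suppose that the model, the initialization and the step sizes are chosen independently of $U$.*

- *If the initial function is zero, then GD on the population loss $\frac12\mathbb E(f_\vartheta-y)^2$, with gradient coordinates rounded to the nearest multiple of $\tau$, never moves, with probability at least $1-4\alpha^2B^2/\tau^2$.*
- *Let $k=1$, $y=\bar y$ and $|f_\vartheta|\le1$. From any initialization, $T$ steps of GD on the population hinge loss, with $\mathcal N(0,\tau^2I)$ noise added to each gradient, give $\mathbb E[yf_{\vartheta_T}(x)]\le\alpha(1+B\sqrt T/\tau)$.*

**The exponential separation.** Take the noisy parity model with $\theta=1/2$ and a large constant $r_l=r$. Then $2^L=d^c$ with $c=1/\log_2(2r)$. The attention network reaches risk $0.01$ with polynomial size and $O(1+\sigma_0^2)$ labels. Its guarantee survives rounding of the gradient to inverse-polynomial precision.

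In contrast, the predictors in (b) and (c) need norm $\exp(\Omega(d^c))$ to reach risk $0.99$, however much data they see. Part (b) covers the shallow network of [2] with any attention matrix and any training method. Part (c) covers neural tangent kernels of every depth. It also covers the attention kernels of [2, 3], whose unit balls lie in the unit ball of $\mathcal H_K$. Part (d) allows feature learning in all layers. By (a), fewer than $L$ blocks with product gates and a linear readout cannot beat the zero predictor.

**Theorem 3.** *In the noisy parity model with $r_l=r$ and $\gamma=r\theta^2<1/2$, every measurable $f$ has $\mathcal R(f)\ge1-(2\gamma)^{2^L-1}$.*

In this model, the untrained network therefore works within a constant factor of the signal strength needed by a Bayes estimator that knows the tree and the rotation.

**Table 1.** Guarantees for learning hierarchical models. The rows concern different data models.

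| Work | Given to the learner | Signal used for hidden features | Method |
|---|---|---|---|
| Ren et al. [5] | Tree and symbols | Correlation of the label with patches | Layerwise GD |
| Korchinski et al. [6] | Tree and symbols | Correlation of patches with cousin symbols | Clustering |
| Daniely [7] | Intermediate labels | Intermediate labels | Layerwise training |
| Tabanelli et al. [8] | Gaussian input law | Label-weighted moments | Spectral estimators |
| Theorem 1 | $k$ and $L$ | Unlabeled feature covariance | Forward pass of a random network |

The correlations used in the first two rows vanish identically under (A1).

## 4. Conclusion

Stacked channel attention builds features of degree $2^L$ from random weights and unlabeled data. On hierarchical covariance models, this gives an exponential advantage over the methods in Theorem 2.

The result has limits. The exponent $C_2$ is large, and the term $12/\gamma_L$ does not vanish with more data. The proof uses the pairwise independence in (A1) and does not cover softmax attention. Theorem 2(d) concerns its two gradient models only. It does not cover exact-arithmetic SGD, or layers that use batch statistics.

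## Appendix A. Training by Gradient Descent

**Algorithm 1.**

1. Draw the weights and pass $Q$ through the network. Store the means in (2) and the attention matrices in (3).
2. From $a=0$, take one GD step of size one on $\frac1{2n}\sum_i(f(x_i)-y_i)^2$. This gives $\hat a=\frac1n\sum_iy_i\bar h(x_i)$.
3. Return $\hat f=\langle\hat a,\bar h\rangle$.

**Gates.** Suppose $\sigma(0)=0$, $\sigma'(0)\ne0$ and $\sigma''$ is bounded, as for SiLU and GELU. By Taylor's theorem, $s\,\sigma(\varepsilon t)/(\varepsilon\sigma'(0))$ satisfies (1) when $\varepsilon$ is a small multiple of $1/N$.

For ReLU, let $p$ interpolate $t^2$ linearly on $[-N,N]$ with mesh at most $N^{-1/2}$, and let it be constant outside. Then $(p(s+t)-p(s-t))/4$ satisfies (1) and is a sum of $O(N^{3/2})$ ReLUs.

## Appendix B. Roadmap of Proofs

Until the lower bounds, we assume the hypotheses of Theorem 1. In particular $k^2\le r_l$.

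We first study an ideal network, which repeatedly takes the whitened leading principal components of its quadratic features. It has one feature $h_u\in\mathbb R^k$ for each node. Write $h_l\in\mathbb R^{d_l}$ for their concatenation over level $l$, and set
$$\Phi_l=h_l\otimes h_l-I,\qquad\Sigma_l=\mathbb E\Phi_l\Phi_l^\top.$$

**Theorem 4.** *There are functions $h_u$ of the leaves below $u$, with $h_u=z_u$ at the leaves, that have the following properties.*

*(i) $\mathbb Eh_l=0$, $\mathbb Eh_lh_l^\top=I$ and $\mathbb E[h_u\mid z_u]=G_uz_u$. At level $l\ge1$, $(1-4/\gamma_l)I\preceq G_u^\top G_u\preceq I$.*

*(ii) $\mathbb E[|h_u|^{200}\mid z_u]\le(2\sqrt k)^{200}$.*

*(iii) For $l<L$, exactly $d_{l+1}$ eigenvalues of $\Sigma_l$ lie in $[\gamma_{l+1}/2,\,3r_{l+1}]$, and the others lie in $[0,\kappa]$. Moreover, $h_{l+1}=M_l\Phi_l$ with $M_l=S_l^{-1}E_l^\top$. Here the columns of $E_l$ are orthonormal eigenvectors for the large eigenvalues, and $S_l^2$ is the diagonal matrix of these eigenvalues.*

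We then show that the finite network follows the ideal one.

**Theorem 5.** *With probability at least $1-N^{-1/100}$, there is an isometry $O:\mathbb R^k\to\mathbb R^m$ such that $\|\bar h-Oh_L\|_{L^4(P)}\le N^{-1/6}$.*

Two facts keep the loss at each level independent of the dimension. First, to leading order, attention responds only to the part of a covariance error that acts on the leading eigenspace (Lemma 7). Second, each block of the ideal network's Jacobian is bounded by a product of conditionally independent factors (Lemma 9). Second-order errors can be bounded crudely.

## Appendix C. Mathematical Tools

We use the following consequence of Burkholder's inequality (see [20]). For $p\ge2$ and martingale differences $X_i$ in a Euclidean space,
$$\Big\|\sum_iX_i\Big\|_p^2\le K_p\sum_i\|X_i\|_p^2,\tag{5}$$
where $K_p$ depends only on $p$.

**Lemma 6.** *Let $\xi$ be the concatenation of independent centered vectors $\xi_i$ with $\|\xi_i\|_8\le b$. Then $\|\langle v,\xi\rangle\|_4\lesssim b|v|$ and $\|\xi^\top M\xi-\mathbb E\xi^\top M\xi\|_4\lesssim b^2|M|$.*

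*Proof.* The linear form and the diagonal blocks of the quadratic form follow directly from (5). The terms $X_i=\xi_i^\top\sum_{j<i}M_{ij}\xi_j$ are martingale differences. Independence and (5) give $\|X_i\|_4^2\lesssim b^4\sum_j|M_{ij}|^2$. Apply (5) again, and treat $j>i$ in the same way. ∎

Let $I_-=[0,2\kappa]$, $I_+=[2\cdot10^4\kappa,\,d^2]$ and $F(\lambda)=\lambda^{-1/2}\mathbf 1_{I_+}(\lambda)$.

**Lemma 7.** *Let $\Sigma$ and $\hat\Sigma=\Sigma+\Theta$ be symmetric with spectra in $I_-\cup I_+$, and let $\Pi=\mathbf 1_{I_+}(\Sigma)$. For $H\in\{F,\mathbf 1_{I_+}\}$,*
$$|H(\hat\Sigma)-H(\Sigma)|\le2|\Theta\Pi|+|\Theta|^2.$$

*Proof.* Take orthonormal eigenpairs $(\hat\lambda_i,\hat u_i)$ and $(\lambda_j,u_j)$. Then
$$|H(\hat\Sigma)-H(\Sigma)|^2=\sum_{i,j}\big(H(\hat\lambda_i)-H(\lambda_j)\big)^2\langle\hat u_i,u_j\rangle^2.$$
Since $H$ is 1-Lipschitz on $I_-\cup I_+$, each term is at most $(\hat u_i^\top\Theta u_j)^2$. In particular, $\hat\Pi=\mathbf 1_{I_+}(\hat\Sigma)$ satisfies $|\hat\Pi-\Pi|\le|\Theta|$. Terms with both eigenvalues in $I_-$ vanish, so the norm is at most $|\Theta\Pi|+|\hat\Pi\Theta|$. Finally, $|\hat\Pi\Theta|\le|\Pi\Theta|+|\Theta|^2$. ∎

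**Lemma 8.** *Suppose the covariance $\hat\Sigma$ of $\phi$ on $Q$ has spectrum in $I_-\cup I_+$. Then the block outputs $p(\hat\Sigma)(\phi-\hat{\mathbb E}\phi)$ for a polynomial $p$ with $\|p(\hat\Sigma)-F(\hat\Sigma)\|_{\rm op}\le m^{-3}$.*

*Proof.* At every layer, $\psi=p(\hat\Sigma)(\phi-\hat{\mathbb E}\phi)$ for some polynomial $p$. Fix an eigenvalue $\lambda$ and track $s=p(\lambda)\sqrt\lambda$, which starts in $[0,1]$. A residual layer maps $s$ to $\nu(s)=s(3-s^2)/2$, and a plain layer maps it to $s^3$. Both maps preserve $[0,1]$.

Let $\lambda\in I_-$. A residual layer multiplies $p(\lambda)$ by at most $3/2$. After $J$ of them, both $s$ and $p(\lambda)$ are at most $1/10$. Each subsequent pair of layers multiplies them by at most $27s^2/8\le1/2$.

Let $\lambda\in I_+$. A residual layer multiplies $s/(1-s)$ by $(3-s^2)/(2-s-s^2)\ge3/2$. Initially $(3/2)^Js\ge10$, so $s\ge10/11$ after $J$ layers. From then on, $1-\nu(s)^3\le\frac92(1-s)^2\le(1-s)/2$.

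In both cases the final error is at most $2^{-J}\le m^{-3}$. ∎

## Appendix D. Relation to Existing Works

**Architecture.** Alternating nonlinear features with an unsupervised spectral step is an old idea. It appears in multilayer kernel machines [9] and hierarchical slow feature analysis [10]. The residual update in (3) is the Newton–Schulz iteration, used for whitening in [11]. Our contribution is the polynomial guarantee at growing depth and the separation that follows. The layerwise spectral methods of [8, 12] and the learnable channel attention of [13] use labels to select features.

**Data model.** Mossel [14] separated deep from restricted shallow algorithms in a semi-supervised tree model. Our grammar example is related to the variant of the Random Hierarchy Model without label correlations, on which Cagnetta et al. [15] observed the curse of dimensionality. We add several conditionally independent pairs per node, which makes the model learnable without labels.

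**Lower bounds.** Hiding the root by secret sharing goes back to [16], and Koehler and Mossel [17] derived low-degree and kernel lower bounds for trees. The two deductions in Theorem 2(d) from a correlation bound follow [18] and [19], respectively.

## Appendix E. Detailed Proofs

### E.1. Basic Facts

Call the collection of variables at or below a node its *subtree*. The Markov property and (A1) give two facts.

- **(F1)** The subtree of $a$ is independent of the collection of all variables outside the subtrees of $a$ and $a'$.
- **(F2)** The subtrees of $a$ and $a'$ are independent.

For (F1), condition on the outside variables. The law of the pair then depends only on its parent, so $z_a$ has its marginal law. Fact (F2) follows from the independence of $z_a$ and $z_{a'}$. In particular, any two distinct nodes on one level have independent subtrees.

### E.2. Proof of Theorem 1

Work on the event of Theorem 5 and put $\varepsilon=N^{-1/6}$. Then $\mathbb E\bar h\bar h^\top\preceq4I$ and $\mathbb E|\bar h|^2\le4k$.

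Let $a^\circ=\mathbb E[\bar y\,Oh_L]=OG_o\beta$. Theorem 4(i) gives $|a^\circ|\le1$ and
$$\|\langle a^\circ,Oh_L\rangle-\bar y\|_2^2=1-|G_o\beta|^2\le4/\gamma_L.$$
Also $|\mathbb E_S\hat a-a^\circ|\le\varepsilon$. Since $\bar y^2\le k$, we have $\mathbb E_S|\hat a-\mathbb E_S\hat a|^2\le4k(k+\sigma_0^2)/n$. By the triangle inequality,
$$\big(\mathbb E_S\mathcal R(\hat f)\big)^{1/2}\le\frac2{\sqrt{\gamma_L}}+4\sqrt{\frac{k(k+\sigma_0^2)}n}+3\varepsilon.$$
Squaring proves (4). ∎

### E.3. Proof of Theorem 4

**Construction.** Properties (i) and (ii) hold at the leaves with $G_u=I$. Suppose they hold for the children of $u$, and write $r,\gamma$ for the parameters at $u$. Let $Y$ be the concatenation of $h_a\otimes h_{a'}$ over the $r$ pairs below $u$.

Then $\mathbb E[Y\mid z_u]=\tilde Bz_u$, where $\tilde B$ stacks the matrices $(G_a\otimes G_{a'})B_{aa'}$. Since $G_a^\top G_a\succeq I/2$, we have $(\gamma/4)I\preceq\tilde B^\top\tilde B\preceq rI$. Moreover,
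$$\operatorname{Cov}Y=\tilde B\tilde B^\top+W,\qquad W=\mathbb E\operatorname{Cov}(Y\mid z_u).$$
The matrix $W$ is block diagonal. By (F2), each block is at most $\operatorname{Cov}(h_a\otimes h_{a'})=I$. Thus $\operatorname{Cov}Y$ has $k$ eigenvalues in $[\gamma/4,r+1]$, and the rest are at most $1$.

Define $h_u$ to be the vector of whitened top $k$ principal components of $Y$:
$$h_u=M_uY=\sum_{(a,a')}M_{aa'}(h_a\otimes h_{a'}),\qquad\|M_u\|_{\rm op}^2\le4/\gamma.\tag{6}$$
With $G_u=M_u\tilde B$, we have $I=G_uG_u^\top+M_uWM_u^\top$. As $G_u$ is square, its bounds in (i) follow. Features at different nodes of a level are uncorrelated by Section E.1.

**Moments.** Given $z_u$, the summands in (6) are independent, and each $h_a\otimes h_{a'}$ has conditional $L^{200}$ norm at most $4k$. By (5), the squared conditional $L^{200}$ norm of $h_u-G_uz_u$ is at most
$$K_{200}(8k)^2|M_u|^2\le256K_{200}k^3/\gamma\le k$$
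when $C_1$ is large. Since $|G_uz_u|\le\sqrt k$, this proves (ii).

**Spectrum.** Index the blocks of $\Phi_l$ by ordered couples $(b,c)$ of nodes. We claim that a pair block $(a,a')$ is uncorrelated with $(b,c)$ unless $(b,c)$ is a pair with the same parent. There are three cases.

- Suppose $(b,c)$ is not a pair and one index, say $b$, lies outside $\{a,a'\}$. By (F1), the centered factor $h_b$ (or $h_b\otimes h_b-I$ if $b=c$) is independent of the remaining factors.
- Suppose $b=c\in\{a,a'\}$. By (F2), the feature of the other member of the pair is an independent centered factor.
- Suppose $(b,c)$ is a pair with a different parent. Given level $l+1$, the two blocks are independent. Their conditional means are linear in two independent centered vectors.

Hence $\Sigma_l$ is block diagonal, with one block for each parent and one for all remaining coordinates. A parent's block contains $Y$ twice. Its nonzero eigenvalues are therefore twice those of $\operatorname{Cov}Y$, and its whitened top components are $h_u$.

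Let $v$ be supported on the remaining coordinates. Given level $l+1$, the form $\langle v,\Phi_l\rangle$ has mean zero, and the vectors $(h_a,h_{a'})$ are independent and centered. Lemma 6 and (ii) bound its variance by $C_0k^2|v|^2$, which fixes $C_0$. Taking $C_1\ge10^5C_0$ proves (iii). ∎

### E.4. Propagation of First-Order Errors

Let $T_l(h)=M_l(h\otimes h-I)$. For $j\le l$, let $\mathcal D_{l,j}(x)$ be the Jacobian of $T_{l-1}\circ\dots\circ T_j$ at $h_j(x)$, with $\mathcal D_{l,l}=I$. Write $\tilde\Phi_l=(1,\Phi_l)$ and $Z_l=h_l\otimes h_{l+1}$.

**Lemma 9.** *Let $\omega_l=(2r_l)^C$ for a sufficiently large absolute constant $C$.*

*(a) For $l<L$, both $\Sigma_l$ and $\mathbb EZ_lZ_l^\top$ have operator norm at most $\omega_{l+1}^2/2$.*

*(b) For $1\le j\le l\le L$ and every matrix $\Delta$ of compatible size,*
$$\mathbb E|\mathcal D_{l,j}\Delta\tilde\Phi_{j-1}|^2\le\tfrac12(\omega_j\cdots\omega_l)^2|\Delta|^2.$$

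*(c) All $h_l$ and $\mathcal D_{l,j}$ have $L^{200}$ norm $d^{O(1)}$.*

*Proof.* (a) Write $r=r_{l+1}$. The bound on $\Sigma_l$ follows from Theorem 4(iii). If $l+1=L$, then $Z_l$ has dimension $2rk^2$, and Theorem 4(ii) suffices.

Otherwise, condition on level $l+2$. For each pair $(u,u')$ at level $l+1$, collect $h_u$, $h_{u'}$ and the features of their children into one vector. These vectors are conditionally independent and centered, with $L^8$ norm $r^{O(1)}$.

Every block $h_c\otimes h_u$ of $Z_l$ has conditional mean zero. If $c$ is not a child of $u$, this is (F1) for $c$. If it is a child, (F1) for $u$ shows that the conditional mean equals $\mathbb E[h_c\otimes h_u]$. This vanishes by (6), because (F1) and (F2) give $\mathbb E[h_c\otimes h_a\otimes h_{a'}]=0$. Lemma 6 now gives $\|\langle v,Z_l\rangle\|_2\le r^{O(1)}|v|$.

(b), (c) We first show that
$$\|\langle v,\tilde\Phi_l\rangle\|_4\le r_{l+1}^{O(1)}|v|.\tag{7}$$
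The constant coordinate contributes at most $|v|$. Given level $l+1$, Lemma 6 bounds the fluctuation of the remaining part by $O(k|v|)$. Its conditional mean has the form $\sum_u\langle b_u,z_u\rangle$, where $\sum_u|b_u|^2\le\|\Sigma_l\|_{\rm op}|v|^2$. This sum has $L^4$ norm $O(\sqrt k\,|b|)$: directly if $l+1=L$, and otherwise by Lemma 6 given level $l+2$. This proves (7).

The block $\mathcal D_{uc}$ of $\mathcal D_{l,j}$ vanishes unless $u$ is the ancestor of $c$. In that case let $c=c_j,\dots,c_l=u$ be the path between them. By (6),
$$\|\mathcal D_{uc}\|_{\rm op}\le\prod_{i=j}^{l-1}|h_{c_i'}|.$$
The partners $c_i'$ have disjoint subtrees, so the factors are independent given $(z_{c_i'})_i$. The product thus has $L^{200}$ norm at most $(2\sqrt k)^{l-j}\le d_j/d_l$. Together with Theorem 4(ii), this proves (c).

Each $u$ has $d_j/d_l$ descendants at level $j$. Let $\Delta_c$ denote the rows of $\Delta$ belonging to $c$. Two applications of Cauchy–Schwarz and (7) give
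$$\mathbb E|\mathcal D_{l,j}\Delta\tilde\Phi_{j-1}|^2\le(d_j/d_l)^3\sum_c\|\Delta_c\tilde\Phi_{j-1}\|_4^2\le(d_j/d_l)^3r_j^{O(1)}|\Delta|^2.$$
Since $d_j/d_l=\prod_{i=j+1}^l2r_i$, part (b) follows. ∎

### E.5. Proof of Theorem 5

Put $\Lambda=N^{1/100}$. Choose $C_2$ so large that $\Lambda$ exceeds every absolute constant and every factor $d^{O(1)}$ below. Note that $\prod_l\omega_l\le d^C$. Write $\|X\|_Q=(\hat{\mathbb E}|X|^2)^{1/2}$.

**Step 1: the sample.** Let $\mathcal G$ be the set of $x$ at which all $|h_l|$ and $\|\mathcal D_{l,j}\|_{\rm op}$ are at most $\Lambda$. Lemma 9(c) gives $P(\mathcal G^c)\le\Lambda^{-199}$.

With probability at least $1-\Lambda^{-30}$, we have $Q\subset\mathcal G$, and the empirical means of
$$\Phi_l,\qquad\Phi_l\Phi_l^\top,\qquad Z_lZ_l^\top,\qquad\mathcal D_{l,j}^\top\mathcal D_{l,j}\otimes\tilde\Phi_{j-1}\tilde\Phi_{j-1}^\top$$
are all within $\Lambda^{-33}$ of their expectations. This follows from Chebyshev's inequality, since each has second moment $d^{O(1)}$.

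Fix such a $Q$. Parts (a) and (b) of Lemma 9 then hold for $\hat{\mathbb E}$ without the factors $1/2$, simultaneously for all $\Delta$.

**Step 2: the induction hypothesis.** We construct isometries $O_l$ and matrices $\Delta_l$ that depend only on $Q$ and the first $l$ blocks. Put
$$g_l=O_l^\top\hat h_l,\qquad e_l=g_l-h_l,\qquad b_l=\Lambda^{-23}+\sum_{j=1}^l\omega_j\cdots\omega_l|\Delta_j|.$$
The hypothesis is that $b_l\le(\omega_1\cdots\omega_l)^6\Lambda^{-23}$ and that, on $\mathcal G$,
$$|\hat h_l-O_lg_l|\le m^{-2},\qquad e_l=\sum_{j=1}^l\mathcal D_{l,j}(\Delta_j\tilde\Phi_{j-1}+\rho_j),\qquad|\rho_j|\le\Lambda^{-25}.\tag{8}$$
It holds for $l=0$ with $O_0=U$.

The hypothesis implies $b_l\le\Lambda^{-22}$. Since $|\tilde\Phi_j|\le3\Lambda^2$ on $\mathcal G$,
$$\sup_{\mathcal G}|e_l|\le3\Lambda^3b_l+L\Lambda^{-24}\le\Lambda^{-18}.\tag{9}$$
For $l<L$, put $e_l^+=\mathcal D_{l+1,l}e_l$ and $\omega=\omega_{l+1}$. The empirical form of Lemma 9(b) gives
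$$\|e_l\|_Q\le b_l,\qquad\|e_l^+\|_Q\le\omega b_l.\tag{10}$$
We now pass from $l$ to $l+1$ and drop the subscript $l$.

**Step 3: the random layer.** Given the earlier blocks, $\bar w_i=O^\top w_i$ and $\bar v_i=O^\top v_i$ are standard Gaussian in $\mathbb R^{d_l}$. Let $R$ have rows $\bar w_i\otimes\bar v_i/\sqrt m$, so that $\mathbb ER^\top R=I$. Put $X_i=1+|\bar w_i|+|\bar v_i|$. Gaussian concentration and the inequalities of Markov and Chebyshev show that, with probability at least $1-\Lambda^{-3}$,
$$\max_i\max(|w_i|,|v_i|)\le2\sqrt m,\qquad\frac1m\sum_iX_i^6\le\Lambda^4,\qquad|R^\top R-I|\le\Lambda^{-33}.$$
On $\mathcal G$, replacing $\hat h$ by $Og$ changes each gate argument by at most $1/N$, and $|g|\le2\Lambda$. By (1), gate $i$ therefore differs from $(\bar w_i^\top g)(\bar v_i^\top g)$ by $O(\Lambda^3X_i^3/N)$. If $V$ is the isometric polar factor of $R$, we obtain
$$\sup_{\mathcal G}|\phi-V(g\otimes g)|\lesssim\Lambda^{-31}.\tag{11}$$

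**Step 4: the covariance.** Write
$$g\otimes g=I+\Phi+\delta+e\otimes e,\qquad\delta=h\otimes e+e\otimes h.$$
On $\mathcal G$, we have $|\Phi|\lesssim\Lambda^2$, $|\delta|\lesssim\Lambda^{-17}$ and $|e\otimes e|\le\Lambda^{-36}$. Let $\hat\Sigma$ be the covariance of $\phi$ on $Q$. Step 1 and (11) give, in Frobenius norm,
$$\Theta:=\hat\Sigma-V\Sigma V^\top=V\,\hat{\mathbb E}[\delta\Phi^\top+\Phi\delta^\top]\,V^\top+O(\Lambda^{-29}).\tag{12}$$
Thus $|\Theta|\lesssim\Lambda^{-15}$. By Weyl's inequality, $\hat\Sigma$ has spectrum in $I_-\cup I_+$, with exactly $d_{l+1}$ eigenvalues in $I_+$.

We need a finer bound on the leading eigenspace. For any vector-valued functions $X$ and $Y$,
$$|\hat{\mathbb E}XY^\top|\le\|\hat{\mathbb E}XX^\top\|_{\rm op}^{1/2}\|Y\|_Q.$$
Taking $(X,Y)=(Z_l,e)$ gives $|\hat{\mathbb E}\delta h_{l+1}^\top|\le2\omega\|e\|_Q$. Taking $(X,Y)=(\Phi,e^+)$ gives $|\hat{\mathbb E}\Phi(e^+)^\top|\le\omega\|e^+\|_Q$. Since $E^\top\Phi=S_lh_{l+1}$ and $E^\top\delta=S_le^+$, equations (10) and (12) yield
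$$|\Theta VE|\le3\sqrt{3r_{l+1}}\,\omega^2b_l+O(\Lambda^{-29}).\tag{13}$$

**Step 5: attention.** Put $t=2|\Theta VE|+|\Theta|^2\lesssim\Lambda^{-15}$ and $\hat\Pi=\mathbf 1_{I_+}(\hat\Sigma)$. Lemma 7 gives $|\hat\Pi VE-VE|\le t<1$.

Let $O_{l+1}$ be the isometric polar factor of $\hat\Pi VE$. Its range is that of $\hat\Pi$. The polar factor is a nearest isometry, so $|O_{l+1}-VE|\le2t$.

Define $\hat M=O_{l+1}^\top F(\hat\Sigma)V$. Since $M=(VE)^\top F(V\Sigma V^\top)V$, Lemma 7 gives $|\hat M-M|\le3t$.

Lemma 8 proves the first inequality in (8) at level $l+1$. With (11), it also gives
$$g_{l+1}=\hat M\big(g\otimes g-\hat{\mathbb E}[g\otimes g]\big)+O(\Lambda^{-31})\quad\text{on }\mathcal G.$$
Expand $g\otimes g$ and use $M\delta=e^+$. The terms involving $e\otimes e$, $\hat{\mathbb E}\Phi$ or $(\hat M-M)\delta$ are $O(\Lambda^{-32})$. Hence
$$e_{l+1}=e^++\Delta_{l+1}\tilde\Phi+O(\Lambda^{-31}),\qquad\Delta_{l+1}:=\big(-\hat{\mathbb E}e^+,\ \hat M-M\big).$$
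This proves the rest of (8). By (10) and (13),
$$|\Delta_{l+1}|\le\omega b_l+3t\le\omega^4b_l,\qquad b_{l+1}\le\omega(b_l+|\Delta_{l+1}|)\le\omega^6b_l.$$
The induction is complete. Its total failure probability is at most $\Lambda^{-30}+L\Lambda^{-3}\le\Lambda^{-1}$.

**Step 6: the output.** On $\mathcal G$, equations (8) and (9) give $|\hat h_L-O_Lh_L|\le2\Lambda^{-18}$, so $\bar h=\hat h_L$ there. Elsewhere $|\bar h|\le2\Lambda$. Therefore
$$\|\bar h-O_Lh_L\|_4\le2\Lambda^{-18}+2\Lambda P(\mathcal G^c)^{1/4}+\|h_L\|_8P(\mathcal G^c)^{1/8}\le N^{-1/6}.\qquad∎$$

### E.6. Proof of Theorem 2

**(a)** We show that any set of fewer than $2^l$ leaves below a level-$l$ node $u$ is independent of $z_u$. For $l=0$ the set is empty. For $l\ge1$, at most one child has $2^{l-1}$ or more of these leaves below it. By induction, their joint law given $z_u$ and all its children depends on at most that one child. That child is independent of $z_u$, which proves the claim.

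A monomial of degree below $2^L$ in $U^\top x$ involves fewer than $2^L$ leaves. Hence $\mathbb E[\bar yf]=0$. Now use
$$\mathcal R(f)\ge1-2\,\mathbb E[\bar yf(x)].\tag{14}$$

**(b)** Fix frequencies $\xi_c\in\mathbb R^k$ at the leaves, and define
$$\varphi_u(z)=\mathbb E\Big[\exp\Big(i\sum_{c\text{ leaf below }u}\langle\xi_c,z_c\rangle\Big)\,\Big|\,z_u=z\Big].$$
Put $\mu_u=\mathbb E\varphi_u$, $\nu_u=\|\varphi_u-\mu_u\|_2$ and $t_l=\theta^{2^l-1}$. We claim that at level $l$,
$$|\mu_u|^2+\nu_u^2/t_l^2\le1.\tag{15}$$
Equality holds at the leaves. Let $u$ be at level $l+1$, and put $t=t_{l+1}=\theta t_l^2$. The function $\varphi_u$ is a product over the pairs below $u$. By (A1) and the bound on maximal correlation, the factor for $(a,a')$ is $\mu_a\mu_{a'}+\chi(z_u)$ with $\|\chi\|_\infty\le\theta\nu_a\nu_{a'}$.

By (15) and Cauchy–Schwarz, each factor has the form $c+\chi$ with $|c|+\|\chi\|_\infty/t\le1$. Since $t\le1$, products preserve this property. Write $\varphi_u=c+\chi$ in this form, and put $s=|\mathbb E\chi|/t\le1-|c|$. Then
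$$|\mu_u|^2+\nu_u^2/t^2\le(|c|+s)^2+(1-|c|)^2-s^2\le1,$$
which proves (15). At the root, it gives $|\mathbb E[\bar ye^{i\xi^\top x}]|\le t_L$ for every $\xi\in\mathbb R^d$.

A 1-Lipschitz function on $[-1,1]$ extends by reflection to a 1-Lipschitz function of period $4$. By Parseval's identity and Cauchy–Schwarz, its nonconstant Fourier coefficients have absolute sum at most $2$. After rescaling, $|\mathbb E[\bar y\sigma_i(w_i^\top x)]|\le2t_L|w_i|$. Apply (14).

**A correlation bound for (c) and (d).** Let $\Psi$ be a measurable Hilbert-valued function on the sphere, chosen independently of $U$, with $|\Psi|\le1$. We prove that
$$\mathbb E_U\big|\mathbb E[\bar y\Psi(x)]\big|^2\le\alpha^2.\tag{16}$$
We may assume $d\ge3$, since otherwise $\alpha>1$. Let $(\tilde x,\tilde y)$ be a copy of $(x,\bar y)$ with the same $U$ and independent latent variables. The overlap $t=\langle x,\tilde x\rangle$ does not depend on $U$.

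Let $\Psi_j$ be the component of $\Psi$ in the spherical harmonics of degree $j$. Let $P_j$ be the Gegenbauer polynomial normalized by $P_j(1)=1$. By Schur orthogonality and the addition formula, the left side of (16) equals
$$\sum_j\|\Psi_j\|_{L^2(\mathrm{Unif})}^2\;\mathbb E[\bar y\tilde yP_j(t)].$$
The terms with $j<2^L$ vanish by the proof of (a).

Given level $1$ in both copies, $t$ is a sum of $d/(2k)$ independent centered terms, each bounded by $2k/d$. Hoeffding's inequality gives $\Pr(|t|>1/2)\le2e^{-d/(16k)}$.

Laplace's formula states that $P_j(t)=\mathbb E_\zeta(t+i\sqrt{1-t^2}\,\zeta)^j$, where $\zeta$ is a coordinate of a uniform point on $\mathbb S^{d-2}$. Thus $|P_j|\le1$, and $|P_j(t)|\le2^{-j/2}+2e^{-(d-1)/8}$ for $|t|\le1/2$.

Since $d/k\ge2^L$, we obtain $\mathbb EP_j(t)^2\le5e^{-2^L/16}$ for $j\ge2^L$. Cauchy–Schwarz gives $|\mathbb E[\bar y\tilde yP_j(t)]|\le\alpha^2$, which proves (16).

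**(c)** Apply (16) to $\Psi(x)=K(x,\cdot)$. By Markov's inequality, $\|\mathbb E[\bar yK(x,\cdot)]\|_{\mathcal H_K}\le\sqrt\alpha$ with probability at least $1-\alpha$. The reproducing property and (14) finish the proof.

**(d)** In the first case, the initial gradient is $-\mathbb E[\bar y\nabla f_{\vartheta_0}]$. By (16), its norm is below $\tau/2$ with the stated probability. It then rounds to zero, and the same happens at every later step.

In the second case, the hinge loss equals $1-yf_\vartheta$. Consider the reference process driven by the added noise alone, which is independent of $U$. By the chain rule and (16), its Kullback–Leibler divergence from the training process is at most $T\alpha^2B^2/(2\tau^2)$ on average over $U$. Pinsker's inequality bounds the average total variation distance by $\alpha B\sqrt T/(2\tau)$. Under the reference process, the expected correlation is at most $\alpha$, again by (16). Correlations lie in $[-1,1]$, so the claim follows. ∎

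### E.7. Proof of Theorem 3

Let $\mu_u$ now denote the conditional mean of $z_u$ given the leaves below $u$, and put $p_l=\mathbb E\mu_u^2$ at level $l$.

Given $z_u$, the leaves below a pair $(a,a')$ of its children have likelihood ratio $1+\theta z_u\mu_a\mu_{a'}$ with respect to their marginal law. If the pair is at level $l$, their mutual information with $z_u$ is at most the corresponding $\chi^2$ divergence, which equals $\theta^2p_l^2$.

The $r$ pairs are conditionally independent, so their total information is at most $\gamma p_l^2$. By Pinsker's inequality, it is at least $p_{l+1}/2$. Hence $p_{l+1}\le2\gamma p_l^2$. Since $p_0=1$,
$$\inf_f\mathcal R(f)=1-p_L\ge1-(2\gamma)^{2^L-1}.\qquad∎$$
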